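# Limits of Repeated Linear Solves and Convex Programs for Sparse Solution of Gaussian Linear Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Many algorithms for an underdetermined system $y=\Phi x_0$ solve a linear system or a convex program, inspect the answer, and use it to set up the next one. We determine the smallest error that such algorithms can reach with a small linear number of solves. We assume that $\Phi$ is $n\times N$ with iid Gaussian entries, that $n/N\to\delta<1$, and that the noise is Gaussian or absent. The entries of $x_0$ are iid from a finite-variance law with a positive continuous density on some interval. Sparse vectors with Gaussian nonzeros are an example.

The algorithm may solve, exactly, $cN$ nonsingular linear systems in which $\Phi$ and $\Phi^T$ each multiply one unknown vector. No bound on conditioning is imposed, and computation between solves is unlimited. For every $\eta>0$ there is a $c>0$ such that, with probability tending to one, the mean squared error is not more than $\eta$ below an explicit value. For all but countably many $\delta$, that value is the error of Bayes-optimal approximate message passing. The same bound holds for $cN$ convex programs, each regularized and perturbed at a level that may be as small as $e^{-cN}$.

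For noiseless data there is therefore a sharp boundary. On one side a bounded number of matrix-vector products gives any prescribed accuracy. On the other, order $N$ solves are necessary. The boundary limits Stagewise Orthogonal Matching Pursuit with any threshold rule, reweighted least squares and reweighted $\ell_1$ minimization, when they use $o(N)$ solves of these kinds.

**Keywords:** compressed sensing, phase transition, least squares, convex programming, oracle complexity, approximate message passing, Gaussian approximation.

## 1 Introduction

Donoho, Tsaig, Drori and Starck [1] proposed that a random underdetermined system could be solved sparsely by a few standard steps of linear algebra. Their algorithm, StOMP, alternates thresholding with least squares. They measured it by its phase transition, and left the number of stages and the threshold rule open to variation. Many methods follow the same pattern:

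- *Least-squares pursuits*, such as CoSaMP [2], choose a set of columns and project on it.
- *Reweighted least squares* [3] and interior-point methods solve linear systems with changing weights.
- *Reweighted $\ell_1$ minimization* [4] and related schemes for nonconvex penalties solve a sequence of convex programs.

How far can the phase transition be moved by designing such a method well? The natural candidate for the limit is the transition of Bayes-optimal approximate message passing (AMP) [5, 6, 7]. AMP is known to be optimal among first-order methods that take a fixed number of Lipschitz steps [8, 9]. A solve, however, is more than a few such steps. One ill-conditioned system can require a number of matrix-vector products proportional to the dimension [10, 11], and its solution can depend very sensitively on every entry of $\Phi$.

We prove that this extra power does not help, for Gaussian $\Phi$ and for coefficient laws with a continuous positive density on some interval. The bound allows up to $cN$ solves and arbitrary computation between them. Linear solves may be exact, and convex programs may be solved to exponentially small tolerance.

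The analysis in [1] rests on the observation that interference between columns acts like Gaussian noise. Our proof shows that

*no sequence of solves can make the interference anything other than Gaussian.*

There are three steps. First, after $T$ solves the likelihood of $x_0$ has an explicit form, up to Jacobian determinants. These are polynomials of low degree along rank-one changes of $\Phi$, so they are negligible however ill-conditioned the systems are. Second, a posterior of this form agrees with the prior only if it comes from Gaussian noise. This rules out a whole band of error levels. Third, every solve can be deformed continuously into a random probe, so the algorithm cannot jump over the band.

Section 2 describes the model and Section 3 states the results. Sections 4, 5 and 6 carry out the three steps. Section 7 discusses related work and the limits of the theorems. Two lemmas are proved in the appendices.

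## 2 Preliminaries

### 2.1 The Problem Suite

The matrix $\Phi$ is $n\times N$ with iid $N(0,1/n)$ entries, and $n/N\to\delta\in(0,1)$. The entries of $x_0$ are iid with law $\pi$. We observe
$$y=\Phi x_0+\sigma z,$$
where $z$ is standard Gaussian, $\Phi,x_0,z$ are independent, and $\sigma\ge0$ is fixed. Throughout we assume:

**(D)** $\pi$ has a finite second moment, and its restriction to some compact interval $I$ of positive length has a continuous, strictly positive density.

For independent $X\sim\pi$ and $Z\sim N(0,1)$, put
$$\mathrm{mmse}(\tau^2)=E\big(X-E[X\mid X+\tau Z]\big)^2 .$$
This function is bounded, continuous and nondecreasing.

### 2.2 Solver Calls

An algorithm knows $\pi$, $\sigma$ and $y$, and has a random seed. It reaches $\Phi$ only through *calls*. Each call, and the final estimate $\hat x$, may be any Borel function of $y$, the seed and the earlier answers. For $p=(h,u)\in\mathbf R^N\times\mathbf R^n$ write
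$$S_\Phi\,p=(\Phi^Tu,\,-\Phi h).$$

**Linear calls.** The algorithm submits square matrices $A,B$ and a vector $b$, and receives the exact solution of
$$Ap+B\,S_\Phi\,p=b .$$
We require only that the submitted systems be almost surely nonsingular.

**Convex calls at precision $\varepsilon$.** The algorithm submits a maximal monotone operator $\mathcal A$ on $\mathbf R^{N+n}$. Its graph must contain a pair $(p^\circ,a^\circ)$ with $\|p^\circ\|,\|a^\circ\|\le1/\varepsilon$. The answer is $p+\varepsilon g$, where $g$ is a fresh standard Gaussian vector and
$$0\in\mathcal Ap+\varepsilon p+S_\Phi\,p. \tag{2.1}$$
Here the Borel requirement applies to the resolvent of $\mathcal A$, jointly in its argument and the history.

Because $S_\Phi$ is skew, the operator in (2.1) is maximal and $\varepsilon$-strongly monotone. So the solution exists and is unique, and replacing $0$ by a vector $\xi$ moves it by at most $\|\xi\|/\varepsilon$ [12].

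### 2.3 Examples

Least squares on a set $\Lambda$ of at most $n$ columns is the linear call
$$h_j=0\ \ (j\notin\Lambda),\qquad(\Phi^Tu)_j=0\ \ (j\in\Lambda),\qquad u+\Phi h=y .$$
Products with $\Phi$ or $\Phi^T$ are linear calls, so a stage of StOMP costs two calls. Weighted least squares, weighted minimum-norm solutions and indefinite systems $(\Phi^T\Phi+M)h=b$ are also linear calls.

Let $F$ and $G$ be closed proper convex functions, and take $\mathcal A=\partial F\times\partial G^*$. Then (2.1) gives the primal and dual solutions of
$$\min_h\ F(h)+G_\varepsilon(\Phi h)+\tfrac\varepsilon2\|h\|^2,$$
where $G_\varepsilon$ is the Moreau envelope of $G$. This is the program $\min F(h)+G(\Phi h)$, regularized at level $\varepsilon$. Weighted $\ell_1$ minimization subject to $\Phi h=y$ is one instance. Neither function needs to be smooth or separable.

## 3 Performance Analysis by Phase Transition

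### 3.1 The Lower Bounds

Define, with $\sup\emptyset=0$,
$$\ell_*=\sup\{\ell>0:\ \mathrm{mmse}(\sigma^2+\ell)>\delta\ell\}.$$

**Theorem 1 (Exact linear solves).** *In the suite of Section 2.1, assume (D). For every $\eta>0$ there is $c=c(\pi,\sigma,\delta,\eta)>0$ such that every sequence of algorithms making at most $cN$ linear calls obeys*
$$P\big\{N^{-1}\|\hat x-x_0\|^2\le\delta\ell_*-\eta\big\}\to0. \tag{3.1}$$

**Theorem 2 (Convex programs).** *Under the same assumptions, for every $\eta>0$ there is $c>0$ such that (3.1) holds for every sequence of algorithms making at most $cN$ convex calls at a precision $\varepsilon=\varepsilon_N\in[e^{-cN},1/N]$.*

### 3.2 Sharpness

Let $\ell_{\rm AMP}$ be the largest solution $\ell\ge0$ of $\mathrm{mmse}(\sigma^2+\ell)=\delta\ell$. For $\delta'>\delta$ the definitions give
$$\ell_{\rm AMP}(\delta')\le\ell_*(\delta)\le\ell_{\rm AMP}(\delta).$$
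Thus $\ell_{\rm AMP}$ is monotone in $\delta$, and $\ell_*=\ell_{\rm AMP}$ for all but countably many $\delta$.

The matching upper bound is known. By [6, Theorem 1], AMP with Lipschitz scalar denoisers $f_t$ has limiting mean squared error $E(f_t(X+\tau_tZ)-X)^2$ at step $t$, where
$$\tau_0^2=\sigma^2+EX^2/\delta,\qquad\tau_{t+1}^2=\sigma^2+E(f_t(X+\tau_tZ)-X)^2/\delta .$$
Take each $f_t$ to be an $L^2$ approximation of the conditional mean with two bounded derivatives. A bounded number of products then brings the error within $\eta$ of $\delta\ell_{\rm AMP}$. Convex calls supply these products with errors of norm $o(1)$, which do not affect the limit.

**Corollary 3.1.** *Let $\sigma=0$, and let $\pi$ satisfy (D) and give mass $1-\alpha$ to the origin. Put*
$$\delta_*=\sup_{\tau>0}\ \mathrm{mmse}(\tau^2)/\tau^2 .$$
*Each statement below holds with probability tending to one.*

1. *If $\delta>\delta_*$, any prescribed positive mean squared error is reached with a number of calls independent of $N$.*
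2. *If $\delta<\delta_*$, there are $c,\eta>0$ such that every algorithm of Theorem 1 or 2 has mean squared error above $\eta$.*
3. *If $\delta>\alpha$, then $(\alpha+o(1))N$ linear calls and exhaustive search recover $x_0$ exactly.*

*Proof.* In case 1, $\ell_{\rm AMP}=0$. In case 2, $\ell_*>0$. In case 3, put $k=\lceil\alpha N+N^{2/3}\rceil$ and read $k+1$ rows of $\Phi$. With probability tending to one, $x_0$ has at most $k$ nonzeros. It is then almost surely the only such vector satisfying those $k+1$ equations. □

So for $\alpha<\delta<\delta_*$ the number of linear solves needed is of exact order $N$. For Gaussian nonzeros with $\alpha=0.4$, the numerical value of $\delta_*$ is about $0.59$ [7].

## 4 The Likelihood After Many Solves

### 4.1 Regular Procedures

We first arrange that all answers have densities. A *regular procedure* receives $y$, at a positive noise level, and a seed. At step $t=1,\dots,T$ it uses $y$, the seed and $p_1,\dots,p_{t-1}$ to choose a map $G_t$ and a matrix $B_t$. It then receives the solution $p_t=(h_t,u_t)$ of
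$$\Xi_t(p):=G_t(p)+B_tS_\Phi\,p=\lambda g_t .$$
Here $\lambda>0$, and the $g_t$ are independent standard Gaussian vectors that the procedure does not see. There are two types.

- **Type L.** $G_t(p)=(A_t+a_t\,\mathrm{Id})p-b_t$. The $a_t$ are independent and uniform on $[0,\lambda]$. They count as part of the seed but are used nowhere else.
- **Type C.** $B_t=\mathrm{Id}$ and $\lambda=\varepsilon^6$. The map $G_t$ is $\varepsilon$-strongly monotone and $2\varepsilon^{-6}$-Lipschitz, and $\|G_t(0)\|\le3\varepsilon^{-7}$.

**Lemma 4.1.** *Fix $D>0$. Given an algorithm of Theorem 1 (respectively 2) with $T-1\le N$ calls, there is a regular procedure of type L (respectively C) with $T$ calls such that*
$$P\big\{\mathrm{dist}(x_0,\mathrm{span}(h_1,\dots,h_T))\le\sqrt{DN}+1\big\}\ge P\big\{\|\hat x-x_0\|^2\le DN\big\}-o(1).$$
*The procedure runs at noise level $\sigma$ if $\sigma>0$, and at some level $\sigma'\in(0,1/N]$ if $\sigma=0$.*

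The proof is in Appendix A. We have no lower bound on $\sigma'$, nor on $\lambda$ in type L, so the estimates below must not depend on them. From now on we fix a regular procedure, put $m=2T+1$, and assume $m\le n/4$.

### 4.2 A Path of Procedures

Write $\theta\in[0,T]$ as $\theta=t-1+s$ with $s\in[0,1]$. The procedure $\mathcal P_\theta$ makes calls $1,\dots,t-1$ as before. In call $t$ it uses the map
$$s\,\Xi_t+(1-s)\,\mathrm{Id},$$
and in all later calls it uses the identity map. We run all these procedures with the same $x_0,\Phi,y$, seed and $g_1,\dots,g_T$. Then $\mathcal P_T$ is the given procedure, while $\mathcal P_0$ receives only the random probes $p_i=\lambda g_i$.

For fixed $\theta$, each map used is almost surely a bi-Lipschitz bijection. In type C this follows from strong monotonicity. In type L it holds because, for $s>0$, the determinant is a nonzero polynomial in $a_t$. Hence each answer has a conditional density, and the spaces
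$$V=\mathrm{span}(h_1,\dots,h_T),\qquad U=\mathrm{span}(y,\ u_1,\dots,u_T,\ \Phi h_1,\dots,\Phi h_T)$$
almost surely have dimensions $T$ and $m$.

The *transcript* of $\mathcal P_\theta$ consists of $y$, the seed, $p_1,\dots,p_T$, and the matrices $\Phi P_V$ and $P_U\Phi$. It determines every $S_\Phi p_i$.

We also need a *weight* $\omega$. It is either the constant $1$ or, in type L with $\theta$ not an integer, the speed
$$\omega=\big(\|dP_V/d\theta\|_F^2+\|dP_U/d\theta\|_F^2\big)^{1/2}.$$

### 4.3 The Jacobians Are Negligible

For a transcript, a vector $x\in\mathbf R^N$ and a noise level $\nu>0$, put
$$\ell(x)=\|P_V^\perp x\|^2/n,\qquad r(x)=P_U(y-\Phi x),$$
$$L_\nu(x)=\nu^{-m}\,\big(\nu^2+\ell(x)\big)^{-(n-m)/2}\exp\big(-\|r(x)\|^2/2\nu^2\big).$$
Let $E_{x,\nu}$ denote expectation when the signal is $x$ and the noise level is $\nu$.

**Lemma 4.2.** *Fix $\theta$ and the weight $\omega$. There is a measure $\mathfrak m$ on transcripts such that, for all $x$, all $\nu>0$, all $\gamma\in(0,1)$ and all functions $\psi\ge0$ of the transcript,*
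$$K^{-1}\Big(\frac{\nu^2}{\nu^2+\|x\|^2/n}\Big)^{m/2}\int\psi L_\nu(x)\,d\mathfrak m\ \le\ E_{x,\nu}[\omega\psi]\ \le\ K\int\psi L_\nu(x)\,d\mathfrak m,$$
*where $K=(6/\gamma)^m(1-\gamma)^{-n}$.*

The proof uses the following inequality, proved in Appendix B.

**Lemma 4.3.** *Let $F$ be a vector-valued polynomial of degree at most $m$ on $\mathbf R^k$, with $k\le n$, and let $g$ be standard Gaussian. For $a\ge0$,*
$$E\|F(ag)\|\le K\max(a,1)^m\,E\|F(g)\| .$$

*Proof of Lemma 4.2.* In this proof $\Xi_1,\dots,\Xi_T$ denote the maps used by $\mathcal P_\theta$. Let $\varphi_\lambda$ be the density of $\lambda g_1$. Given $\Phi$ and the seed, a change of variables shows that $(y,p_1,\dots,p_T)$ has density
$$(2\pi\nu^2)^{-n/2}e^{-\|y-\Phi x\|^2/2\nu^2}\prod_{i=1}^T\varphi_\lambda\big(\Xi_i(p_i)\big)\,\big|\det D\Xi_i(p_i)\big| . \tag{4.1}$$

Let $Q$ be the reference law under which $y,p_1,\dots,p_T$ are independent standard Gaussian vectors, independent of $\Phi$ and the seed. The transcript determines each $\Xi_i(p_i)$. It also determines $DG_i(p_i)$, which exists $Q$-almost surely by Rademacher's theorem. So $\omega$ times the density of the run relative to $Q$ equals
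$$\chi\cdot\nu^{-n}e^{-\|y-\Phi x\|^2/2\nu^2}\,\|F(\Phi)\|,$$
where $\chi$ depends only on the transcript. Here $F$ is the product of the $T$ determinants, multiplied by $(dP_V/d\theta,\,dP_U/d\theta)$ when $\omega$ is the speed.

*The degree of $F$.* Fix the transcript. Adding $ge^T$ to $\Phi$, for a fixed vector $e$, changes $S_\Phi$ by a matrix of rank at most two. Each determinant, and each of its minors, is therefore a polynomial of degree at most two in $g$.

When $\omega$ is the speed, differentiating the equation of call $t$ shows that $\dot p_t$ is $(D\Xi_t)^{-1}$ applied to a vector determined by the transcript. The derivatives of the two projections are linear in $(\dot h_t,\dot u_t,\Phi\dot h_t)$, with coefficients determined by the transcript. By Cramer's rule, their product with $\det D\Xi_t$ has degree at most three in $g$. In both cases $F$ has degree at most $2T+1=m$ in $g$.

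*Integrating out $\Phi$.* Under $Q$, the space $V$ is independent of $\Phi$, and $U$ depends on $\Phi$ only through $\Phi P_V$. Given the transcript, the block $H=P_U^\perp\Phi P_V^\perp$ therefore has iid $N(0,1/n)$ entries in orthonormal bases of $U^\perp$ and $V^\perp$. Since $\Phi V\subset U$, we have $\Phi=P_U\Phi+H$.

Let $e$ be a unit vector in $V^\perp$ parallel to $P_V^\perp x$, and put $g=\sqrt n\,He$. This is a standard Gaussian vector in $U^\perp$, independent of the rest of $H$. Since $y\in U$,
$$\|y-\Phi x\|^2=\|r(x)\|^2+\ell(x)\|g\|^2 .$$
Put $a=\nu/(\nu^2+\ell(x))^{1/2}$. The factor $\exp(-\ell(x)\|g\|^2/2\nu^2)$ turns the law of $g$ into $a^{n-m}$ times the law of $ag$. Hence the conditional $Q$-expectation of $\nu^{-n}e^{-\|y-\Phi x\|^2/2\nu^2}\|F\|$ is
$$L_\nu(x)\,E\|F(ag)\| ,$$
where the expectation also averages over the rest of $H$.

Apply Lemma 4.3 to $F$ with dilation $a$, and to $F(a\,\cdot)$ with dilation $1/a$. It places $E\|F(ag)\|$ between $K^{-1}a^mf$ and $Kf$, where $f=E_Q[\,\|F(\Phi)\|\mid\text{transcript}]$ depends on neither $x$ nor $\nu$. Take $d\mathfrak m=\chi f\,dQ$. □

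Choosing first $\gamma$ and then $m/N$ small makes $N^{-1}\log K$ as small as we wish.

## 5 The Gaussian Model Is Forced

### 5.1 Choice of Constants

We use the following bound [13]. A $j\times j'$ matrix of iid $N(0,1)$ entries, with $j\ge j'$, has all its singular values within $\sqrt{j'}+t$ of $\sqrt j$, except with probability $2e^{-t^2/2}$.

It follows that there are $c_0,C_0,b_0>0$, depending only on $\delta$, such that with probability tending to one every unit vector $u\in\mathbf R^n$ satisfies
$$c_0\le\|\Phi^Tu\|\le C_0,\qquad\#\{j:|(\Phi^Tu)_j|\ge c_0/\sqrt N\}\ge4b_0N. \tag{5.1}$$
For the last assertion, apply the bound to every submatrix obtained by deleting $\lceil4b_0N\rceil$ columns. Since $\delta<1$, a union bound shows for small $b_0$ that all of them have least singular value above $c_0$. Call a transcript *tame* if (5.1) holds for all unit $u\in U$.

We may assume $\delta\ell_*\ge\eta$. Choose $\ell_0>\ell_*-\eta/(2\delta)$ with $\mathrm{mmse}(\sigma^2+\ell_0)>\delta\ell_0$.

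Let $\bar\pi$ be $\pi$ conditioned on $[-R,R]$, let $\bar p=\pi([-R,R])$, and let $\overline{\mathrm{mmse}}$ be the mmse function of $\bar\pi$. Using the Bayes rule for $\bar\pi$ as an estimator under $\pi$ gives
$$\mathrm{mmse}\le\bar p\ \overline{\mathrm{mmse}}+4E[X^2;|X|>R].$$
So we can fix $R$ with $I\subset[-R,R]$ and $\bar p>1-b_0$, and then a positive $w<\min(\ell_0/4,\ \eta/(4\delta))$, such that
$$\beta:=\bar p\ \overline{\mathrm{mmse}}(\sigma^2+\ell_0-2w)-\delta(\ell_0+3w)>0. \tag{5.2}$$

Call coordinate $j$ *free* if $|x_0(j)|\le R$, and *frozen* otherwise. Let $N'$ be the number of free coordinates. With probability tending to one,
$$|N'/N-\bar p|\le N^{-1/4},\qquad\sum_{j\ \rm frozen}x_0(j)^2\le(EX^2+1)N. \tag{5.3}$$
In this section we condition on the frozen positions and values, assumed to satisfy (5.3). The conditional prior $\Pi$ is a product measure whose free coordinates have law $\bar\pi$. On its support, $\|x\|^2\le C_1n$ for a constant $C_1$.

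Constants below depend only on $\pi,\sigma,\delta,\eta$ unless stated otherwise.

### 5.2 Consistency with the Prior

For $W\in\mathbf R$ and $\Gamma>0$, define the probability measure
$$\pi_{W,\Gamma}(dx)=e^{Wx-\Gamma x^2/2}\,\bar\pi(dx)\,/\,Z_\Gamma(W).$$
It is the posterior of $X\sim\bar\pi$ given $W=\Gamma X+\sqrt\Gamma Z$. The next lemma says that a mixture of these measures can reproduce $\bar\pi$ only if $W$ really arises in that way.

**Lemma 5.1.** *Let $\mathcal J\subset(0,\infty)$ be compact and let $\eta'>0$. There are $M,\zeta,W_0>0$ with the following property. Suppose $\Gamma\in\mathcal J$, $q$ is a probability measure on $\mathbf R$, and the first $M$ moments of $\int\pi_{W,\Gamma}\,q(dW)$ are within $3\zeta$ of those of $\bar\pi$. Then*
$$\int\mathrm{Var}(\pi_{W,\Gamma})\,q(dW)\ge\overline{\mathrm{mmse}}(1/\Gamma)-\eta',\qquad q\{|W|>W_0\}\le\eta' .$$

*Proof.* Choose $W_0$ so that $P\{|\Gamma X+\sqrt\Gamma Z|\ge W_0\}<\eta'$ for all $\Gamma\in\mathcal J$. The family $\pi_{W,\Gamma}$ extends continuously to $W=\pm\infty$, where it is a point mass at an endpoint of the convex hull of the support of $\bar\pi$.

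If the lemma fails, take counterexamples with $M\to\infty$ and $\zeta\to0$. Along a subsequence they converge to some $\Gamma\in\mathcal J$ and some probability measure $q$ on $[-\infty,\infty]$, and
$$\int\pi_{W,\Gamma}\,q(dW)=\bar\pi .$$
Comparing densities in the interior of $I$ gives
$$\int_{\mathbf R}e^{Wx}\,\frac{q(dW)}{Z_\Gamma(W)}=e^{\Gamma x^2/2}\qquad\text{for almost every }x\in I .$$

The left side is then finite and analytic in the complex strip over the interior of $I$, so the identity holds throughout that strip. Uniqueness of Fourier transforms, applied on one vertical line, shows that $q/Z_\Gamma$ equals $N(0,\Gamma)$ on $\mathbf R$. Hence the restriction of $q$ to $\mathbf R$ is the law of $\Gamma X+\sqrt\Gamma Z$. This already has mass one, so there is no mass at infinity.

For this $q$, the mean variance is $\overline{\mathrm{mmse}}(1/\Gamma)$ and $q\{|W|\ge W_0\}<\eta'$. Both conclusions therefore hold far along the subsequence, a contradiction. □

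We fix $M,\zeta,W_0$ by applying the lemma with
$$\mathcal J=\big[\,1/(2(\sigma^2+1+C_1)),\ 2/\ell_0\,\big],\qquad\eta'=\min(\beta/4,\,b_0).$$
Let $\mathcal X(\zeta)$ be the set of $x$ in the support of $\Pi$ whose free coordinates have their first $M$ empirical moments within $\zeta$ of those of $\bar\pi$.

### 5.3 A Band of Unlikely Errors

The noiseless case will require one more quantity. Put
$$J(x)=\{j:x_j\in I\},\qquad\kappa(x)=\min_{u\in U,\ \|u\|=1}\|(\Phi^Tu)_{J(x)}\| .$$

**Proposition 5.2.** *There are $c_1>0$ and $\kappa_1\in(0,\sqrt{\pi(I)}/2]$ with the following property. Fix $\nu>0$ with $\sigma\le\nu\le\max(\sigma,1)$. Suppose that $m/N$ is small enough and $N$ is large enough, both depending on $\nu$. Then for every tame transcript the set*
$$\mathcal B=\big\{x\in\mathcal X(2\zeta):\ \ell(x)\ge\ell_0-2w,\ \text{ and either }\ \ell(x)\le\ell_0+2w\ \text{ or }\ \kappa(x)\le\kappa_1\big\}$$
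*satisfies*
$$\int_{\mathcal B}L_\nu\,d\Pi\le e^{-c_1N}\int L_\nu\,d\Pi .$$

*Proof.* **Step 1: Cells.** Let $a\in(0,w)$ be a constant to be chosen. Cover $\mathcal B$ by cells
$$\mathcal C=\{x\in\mathcal B:\ \ell_1\le\ell(x)\le\ell_1+a,\ \ \|P_Vx-v\|^2\le an\}.$$
Here $\ell_1$ runs over a grid in $[\ell_0-2w,C_1]$, and $v$ runs over a net in the ball of radius $\sqrt{C_1n}$ in $V$. At most $C(a)^m$ cells are needed.

Fix a cell and put
$$\Gamma=\frac{n-m}{n(\nu^2+\ell_1)}\in\mathcal J .$$
The logarithm is concave and $n\ell(x)\le\|x-v\|^2$. So for every $x$,
$$(\nu^2+\ell(x))^{-(n-m)/2}\ \ge\ (\nu^2+\ell_1)^{-(n-m)/2}\,e^{-\Gamma(\|x-v\|^2-n\ell_1)/2}.$$
On $\mathcal C$ the reverse inequality holds with an extra factor $e^{\Gamma an}$. Therefore
$$\int_{\mathcal C}L_\nu\,d\Pi\le e^{\Gamma an}\,\mu_1(\mathcal C)\int L_\nu\,d\Pi, \tag{5.4}$$
where $\mu_1$ is the probability measure proportional to $\exp(-\|r(x)\|^2/2\nu^2-\Gamma\|x-v\|^2/2)\,\Pi(dx)$.

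**Step 2: A product measure.** Let $\xi\in U$ minimize the coercive convex function
$$\frac{\nu^2}2\|\xi\|^2+\log\int e^{-\langle\xi,r(x)\rangle-\Gamma\|x-v\|^2/2}\,\Pi(dx).$$
Let $\mu$ be the probability measure proportional to the integrand. It is a product measure with free marginals $\pi_{W_j,\Gamma}$, where $W=\Gamma v+\Phi^T\xi$.

Stationarity gives $E_\mu r=\nu^2\xi$. Hence $d\mu_1/d\mu$ is proportional to $\exp(-\|r-E_\mu r\|^2/2\nu^2)$. Independence of the coordinates and tameness give
$$E_\mu\|r-E_\mu r\|^2\le R^2\|P_U\Phi\|_F^2\le R^2C_0^2m .$$
Jensen's inequality, applied to the normalizing constant, yields
$$\mu_1\le e^{R^2C_0^2m/2\nu^2}\,\mu. \tag{5.5}$$

**Step 3: The cell is unlikely under $\mu$.** We show that $\mu(\mathcal C)\le C^me^{-c'N}$, with $C$ and $c'>0$ independent of $a$ and $\nu$.

Let $q$ be the empirical law of the $W_j$ over the free coordinates. If $q$ violates the moment hypothesis of Lemma 5.1, Hoeffding's inequality gives $\mu(\mathcal X(2\zeta))\le e^{-c'N}$. We may therefore assume both conclusions of that lemma.

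A point of $\mathcal C$ with $\ell(x)\le\ell_0+2w$ has $\|x-v\|^2\le n(\ell_0+3w)$. On the other hand, $1/\Gamma\ge\sigma^2+\ell_0-2w$. So Lemma 5.1 and (5.2) give
$$E_\mu\|x-v\|^2\ge\sum_{j\ \rm free}\mathrm{Var}(\pi_{W_j,\Gamma})\ge n(\ell_0+3w)+\beta N/2 .$$
The independent terms $(x_j-v_j)^2$ have ranges at most $4R(R+|v_j|)$, and the squares of these ranges sum to $O(N)$. By Hoeffding's inequality, such points have probability at most $e^{-c'N}$.

It remains to treat points with $\kappa(x)\le\kappa_1$. Fix a unit vector $u\in U$. At most $b_0N$ coordinates are frozen, and at most $b_0N$ free ones have $|W_j|>W_0$. By tameness, at least $b_0N$ of the others have $|(\Phi^Tu)_j|\ge c_0/\sqrt N$. These belong to $J(x)$ independently, each with probability at least
$$q_0=\min\{\pi_{W,\Gamma}(I):|W|\le W_0,\ \Gamma\in\mathcal J\}>0 .$$
So $\|(\Phi^Tu)_{J(x)}\|^2\ge c_0^2b_0q_0/2$, except with probability $e^{-c'N}$.

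Choose $\kappa_1\le\sqrt{\pi(I)}/2$ with $4\kappa_1^2\le c_0^2b_0q_0/2$. Take a union bound over a net of mesh $\kappa_1/(2C_0)$ in the unit sphere of $U$. It gives $\mu\{\kappa\le\kappa_1\}\le C^me^{-c'N}$.

**Step 4: Summation.** Choose $a$ so that $\Gamma an\le c'N/4$ for all $\Gamma\in\mathcal J$. Combine (5.4), (5.5) and Step 3, and sum over the cells. For small $m/N$ this proves the claim with $c_1=c'/2$. □

### 5.4 The Gap, With or Without Noise

For the procedure $\mathcal P_\theta$ define
$$\Theta_\theta(x)=\min\Big\{\frac{\ell(x)-\ell_0}{w},\ \frac{4\kappa(x)}{\kappa_1}-3\Big\},\qquad\Theta_\theta=\Theta_\theta(x_0).$$
The condition $|\Theta|\le1$ says that $\ell\ge\ell_0-w$ and $\kappa\ge\kappa_1/2$, and that either $\ell\le\ell_0+w$ or $\kappa\le\kappa_1$.

Let $\Omega$ be the event that (5.1) and (5.3) hold, that $x_0\in\mathcal X(\zeta)$, and, when $\sigma=0$, that $\|y-\Phi x_0\|\le1$. This event does not depend on $\theta$, and $P(\Omega)\to1$.

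**Proposition 5.3.** *There are constants $c_2,\sigma_1>0$ such that, for $T\le c_2N$, large $N$, every $\theta$ and either weight,*
$$E\big[\omega\,1_\Omega\,1\{|\Theta_\theta|\le1\}\big]\le e^{-c_2N}\,E^{(1)}[\omega].$$
*Here $E^{(1)}$ refers to the same procedure run at noise level $\sigma_1$.*

*Proof.* We argue conditionally on the frozen coordinates and average at the end.

**The case $\sigma>0$.** Take $\sigma_1=\sigma$. On the event in question, the transcript is tame and $x_0\in\mathcal B$. Apply in turn the upper bound of Lemma 4.2, Proposition 5.2, and the lower bound of Lemma 4.2. The left side is at most
$$Ke^{-c_1N}\iint L_{\sigma_1}\,d\Pi\,d\mathfrak m\ \le\ K^2\,(1+C_1/\sigma_1^2)^{m/2}\,e^{-c_1N}\,E^{(1)}[\omega]. \tag{5.6}$$
Now take $\gamma$, and then $m/N$, small.

**The case $\sigma=0$.** The procedure runs at level $\sigma'$. For a tame transcript let
$$\mathcal B'=\{x\in\mathcal X(\zeta):\ |\Theta_\theta(x)|\le1,\ \|r(x)\|\le1\}.$$
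We claim that, for a suitable constant $\sigma_1\le1$ and small $m/N$,
$$\int_{\mathcal B'}L_{\sigma'}\,d\Pi\le e^{c_1N/2}\int_{\mathcal B}L_{\sigma_1}\,d\Pi. \tag{5.7}$$
Given this, (5.6) holds with $c_1/2$ in place of $c_1$, and we conclude as before.

Divide $I$ into intervals of equal length $\Delta$. Let $o_\Delta$ be the largest oscillation of the log density of $\pi$ on one of them, so that $o_\Delta\to0$ as $\Delta\to0$. A *box* is specified by the set $J=J(x)$, the values of $x$ outside $J$, and the small interval containing each $x_j$ with $j\in J$. We disintegrate $\Pi$ over boxes.

Consider a box that meets $\mathcal B'$. On it $\kappa$ is constant and at least $\kappa_1/2$. The function $\ell$ and the first $M$ empirical moments vary by $O(\Delta)$. So for small $\Delta$ the box lies in $\mathcal B$.

Given the box, $x_J$ has density at most $e^{o_\Delta N}$ times the uniform density on a cube of side $\Delta$. Ball's theorem [14] states that a section of the unit cube by an affine subspace of codimension $m$ has volume at most $2^{m/2}$. The map $x_J\mapsto P_U\Phi_Jx_J$ onto $U$ has all $m$ singular values at least $\kappa_1/2$. Hence $r(x)$ has conditional density at most
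$$e^{o_\Delta N}\big(2\sqrt2/(\kappa_1\Delta)\big)^m .$$
It follows that the box average of $(\sigma')^{-m}\exp(-\|r\|^2/2\sigma'^2)$ is at most $e^{o_\Delta N}(C/\Delta)^m$, however small $\sigma'$ is.

Throughout the box, $\|r\|\le1+C_0\Delta\sqrt N$ and $\ell\ge\ell_0/2$. Comparing the remaining factors, the box average of $L_{\sigma'}$ is at most the minimum of $L_{\sigma_1}$ on the box times
$$(C/\Delta)^m\exp\Big\{C\big(\sigma_1^2+\Delta+o_\Delta+\Delta^2/\sigma_1^2\big)N+\sigma_1^{-2}\Big\}.$$
The constant $c_1$ does not depend on $\sigma_1$. We may therefore choose $\sigma_1$, then $\Delta$, then $m/N$, small enough that this factor is at most $e^{c_1N/2}$. This proves (5.7). □

## 6 Proof of Theorems 1 and 2

By Lemma 4.1, it suffices to show that the event
$$\mathrm{dist}(x_0,V)\le\sqrt{(\delta\ell_*-\eta)N}+1$$
has vanishing probability under $\mathcal P_T$. Since $\delta(\ell_0-w)>\delta\ell_*-3\eta/4$, this event implies $\Theta_T<-1$ for large $N$. We show that $\Theta_0>1$ with probability tending to one, and that $\Theta$ is unlikely to cross $[-1,1]$.

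On $\Omega$, the quantity $\Theta$ is a Lipschitz function of $(P_V,P_U)$, with a constant $C$ independent of $N$. Indeed, $\ell(x_0)$ changes by at most $C_1\|P_V-P_{\tilde V}\|$, and $\kappa(x_0)$ changes by at most $2C_0\|P_U-P_{\tilde U}\|$.

### 6.1 The Start of the Path

Under $\mathcal P_0$, the space $V$ is uniformly distributed and independent of $x_0$. Thus
$$\ell(x_0)=(1-T/N)\,EX^2/\delta+o_P(1).$$
By (5.2), $EX^2>\delta(\ell_0+3w)$. So $\ell(x_0)>\ell_0+w$ with probability tending to one, if $T/N$ is small.

Next condition on $x_0$, $z$, the probes, and the restriction of $\Phi$ to $V+\mathrm{span}(x_0)$. This fixes $U$. Let $V_1$ be the space of vectors supported on $J(x_0)$ and orthogonal to both $V$ and $x_0$. Its dimension is at least $|J(x_0)|-T-1$.

The restriction of $P_U\Phi$ to $V_1$ is an iid Gaussian matrix. The singular value bound therefore gives
$$\kappa(x_0)\ge\frac{\sqrt{|J(x_0)|-T-1}-\sqrt m}{\sqrt n}-o_P(1).$$
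Now $|J(x_0)|/N\to\pi(I)$ in probability, and $\kappa_1\le\sqrt{\pi(I)}/2$. Hence, for small $T/N$, we have $P\{\Theta_0>1\}\to1$.

For the rest of the proof, consider a segment $\theta=t-1+s$ of the path. Only $p_t$ varies along it. Let $V'$ and $U'$ be the spaces defined as in Section 4.2 with call $t$ omitted. They depend on neither $s$ nor $g_t$.

### 6.2 Linear Calls

By Cramer's rule, $p_t(s)$ is a scalar multiple of a vector $(\bar h(s),\bar u(s))$ of polynomials of degree at most $N+n$. The scalar does not affect the spans. Put $Y=P_{U'}^\perp[\bar u,\ \Phi\bar h]$. Then
$$P_U=P_{U'}+Y(Y^TY)^{-1}Y^T,$$
and there is a similar formula for $P_V$. Almost surely these formulas are valid at $s=0$ and $s=1$, and hence at all but finitely many $s$.

Each entry of $P_U$ and $P_V$ is thus a ratio of polynomials of degree at most $4(N+n)$, and is bounded by one. So it extends smoothly across the exceptional values of $s$, including those where the linear system is singular. Unless it is constant, it takes each value at most $4(N+n)$ times. Its total variation is therefore at most $8(N+n)$. Summing over entries and segments, the speed satisfies
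$$\int_0^T\omega\,d\theta\le8T(N+n)^3 \tag{6.1}$$
almost surely, at every positive noise level.

Suppose that $\Omega$ holds, $\Theta_0>1$ and $\Theta_T<-1$. The Lipschitz property gives
$$\int_0^T\omega\,1\{|\Theta_\theta|\le1\}\,d\theta\ge2/C .$$
By Markov's inequality, Proposition 5.3 and (6.1), this has probability at most
$$\frac C2\,e^{-c_2N}\,E^{(1)}\!\int_0^T\omega\,d\theta\ \le\ 4CT(N+n)^3e^{-c_2N}\to0 .$$
This proves Theorem 1. □

### 6.3 Convex Calls

Here the path need not be algebraic, so we discretize it. The exponents $k_1,\dots,k_4$ below depend only on $\delta$. We work on $\Omega$ and on the event that $\|g_t\|\le N$ for all $t$, whose probability also tends to one.

The interpolated maps are $\varepsilon$-strongly monotone. Their Lipschitz constants and their values at the origin are bounded by fixed powers of $1/\varepsilon$. Hence
$$\|p_t(s)\|\le\varepsilon^{-k_1},\qquad\|p_t(s)-p_t(s')\|\le\varepsilon^{-k_1}|s-s'| .$$
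Also, given everything except $g_t$, the density of $p_t(s)$ is at most $\varepsilon^{-k_1N}$, by the change of variables used in (4.1).

Consider the three distances
$$\mathrm{dist}(h,V'),\qquad\mathrm{dist}(\Phi h,U'),\qquad\mathrm{dist}(u,\ U'+\mathrm{span}(\Phi h)).$$
If one of them is at most $\rho$, then at least $n/2$ orthonormal coordinates of $(h,u)$ are $O(\rho)$. For the second distance this uses the lower bound in (5.1). For the third we fix $h$ first. So within the ball of radius $\varepsilon^{-k_1}$, such points have volume at most $\varepsilon^{-k_2N}\rho^{n/2}$.

Take $\rho=\varepsilon^{k_3}$ with $k_3$ large. For each fixed $\theta$, all three distances at $p_t(s)$ then exceed $\rho$, except with probability $\varepsilon^N$.

Divide each segment into $\lceil\varepsilon^{-k_4}\rceil$ equal steps. By a union bound, with probability tending to one the three distances exceed $\rho$ at every grid point. The Gram–Schmidt formulas then show that the projections at neighboring grid points differ by $O(\rho^{-2}\varepsilon^{k_4-2k_1})$. For large $k_4$ this is $o(1)$, so $\Theta$ changes by less than $2$ in each step.

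If $\Theta_0>1$ and $\Theta_T<-1$, some grid point must therefore have $|\Theta_\theta|\le1$. By Proposition 5.3 with $\omega=1$, this has probability at most
$$3T\varepsilon^{-k_4}e^{-c_2N}.$$
This tends to zero when $\varepsilon\ge e^{-cN}$ and $ck_4<c_2$, which proves Theorem 2. □

## 7 Related Work

### 7.1 Optimality of Message Passing

AMP was introduced in [5], its state evolution was proved in [6], and its Bayes-optimal transition was computed in [7]. The upper bound in Section 3.2 belongs to those papers.

The closest lower bounds are those of Celentano, Montanari and Wu [8] and Montanari and Wu [9]. They treat a fixed number of matrix-vector products with Lipschitz processing, for more general observation models than ours. Celentano and Montanari [15] bound the error of a single least-squares estimator with a convex penalty. Celentano, Cheng, Pananjady and Verchand [16] give a state evolution for iterations that interleave first-order and saddle-point steps. Our theorems need no state evolution for the algorithm. This is what allows discontinuous rules, ill-conditioned solves and linearly many stages.

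Fu, Jones, Sohn and Wein [17] prove optimality of AMP among polynomials of sublinear degree in the spiked Wigner model. That is a different class of algorithms and a different problem.

### 7.2 Query Complexity

Simchowitz, El Alaoui and Recht [18] prove lower bounds for principal components against algorithms that make adaptive matrix-vector queries and otherwise compute freely. Bounds for linear systems in that model appear in [10, 11]. We follow their convention of leaving computation uncharged, but a whole linear solve counts as one of our queries.

### 7.3 Sources of the Method

Conditioning a Gaussian matrix on the history of an algorithm is central to [1] and [6]. The Jacobian weight in (4.1) is that of the Kac–Rice formula [19]. Approximating a Gibbs measure of low complexity by product measures is the theme of [20]. The consistency of prior and posterior used in Lemma 5.1 is known in statistical physics as a Nishimori identity [21].

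Combining a forbidden band with an interpolation follows the pattern of overlap-gap arguments [22]. Those arguments usually assume that the whole algorithm is stable. Here only one solve is deformed at a time, and the rules between solves are arbitrary.

### 7.4 Fine Points

- *The prior.* Some assumption like (D) is necessary in Theorem 1 when $\sigma=0$. If $\pi$ is discrete, a single exact equation almost surely determines $x_0$. We prove nothing for discrete priors with noise.
- *The ensemble.* The theorems concern iid Gaussian matrices. They do not cover the uniform spherical or partial Fourier ensembles of [1]. Specially designed matrices have better transitions [7].
- *The budget.* The constant $c$ comes from a compactness argument and is not explicit. A complete run of Orthogonal Matching Pursuit may exceed $cN$ calls. So may a method that computes the whole diagonal of an inverse.
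- *Exactness.* Theorem 2 concerns regularized convex programs with perturbed answers. We have not proved it for $\varepsilon=0$.
- *The model.* These are oracle lower bounds. They do not exclude polynomial-time algorithms that use $\Phi$ in other ways.

## 8 Summary

For Gaussian matrices and priors satisfying (D), algorithms built from $o(N)$ exact linear solves cannot improve on the error $\delta\ell_*$. The same is true of $o(N)$ convex programs at precision between $e^{-o(N)}$ and $1/N$. For all but countably many $\delta$, a bounded number of matrix-vector products already comes arbitrarily close to that error.

In the noiseless case, the best phase transition available to the approach begun by StOMP is thus
$$\delta_*=\sup_{\tau>0}\mathrm{mmse}(\tau^2)/\tau^2 .$$
Between this boundary and the sparsity level $\alpha$, the number of linear solves needed is of order $N$.

## Appendices

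### A: Proof of Lemma 4.1

In both cases, append a last call whose exact solution is $(\hat x,0)$. For a convex call, take $\mathcal A$ to be the normal cone of that point, after replacing $\hat x$ by $0$ if $\|\hat x\|>1/\varepsilon$. Since $1/\varepsilon\ge N$, this replacement lowers the probability of $\|\hat x-x_0\|^2\le DN$ by at most $o(1)$.

**Linear calls.** Fix $N$. By the theorems of Lusin and Tietze, the map from the history to $(A_t,B_t,b_t)$ agrees with a continuous map outside a set of probability $N^{-2}$ under the exact run. Let the regular procedure use these continuous maps.

With probability at least $1-T/N^2$, they all agree with the original maps along the exact run, and all its systems are nonsingular. The solution of a nonsingular system is continuous in its data. So on this event, induction on $t$ shows that each $p_t$ converges to the exact answer as $\lambda\to0$ and, if $\sigma=0$, as $\sigma'\to0$. Choose these parameters so small that $\|h_T-\hat x\|\le1$ with probability $1-o(1)$.

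**Convex calls.** Strong monotonicity and the pair $(p^\circ,a^\circ)$ show that the solution of (2.1) obeys
$$\|p\|\le(3+\|\Phi\|)\,\varepsilon^{-2}.$$
We also use the fact that $N(p,\varepsilon^2\mathrm{Id})$ and $N(\tilde p,\varepsilon^2\mathrm{Id})$ are within $\|p-\tilde p\|/\varepsilon$ in total variation.

Suppose first that $\sigma=0$. Put $y=\Phi x_0+\sigma'z$ and
$$\Phi^\circ=\Phi+\sigma'zx_0^T/\|x_0\|^2,$$
ignoring the event $x_0=0$, whose probability is $o(1)$. Then $y=\Phi^\circ x_0$. For fixed $N$, the law of $(x_0,\Phi^\circ)$ tends to that of $(x_0,\Phi)$ in total variation as $\sigma'\to0$. Replacing $\Phi^\circ$ by $\Phi$ moves the solution of any call by at most $\|\Phi^\circ-\Phi\|\,\|p\|/\varepsilon$. This tends to zero uniformly over calls. So, at a cost of $o(1)$ in probability, we may run the algorithm on $(\Phi,y)$ at a sufficiently small noise level $\sigma'$.

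Now let $\lambda=\varepsilon^6$ and let $\mathcal A_\lambda=(\mathcal A^{-1}+\lambda\,\mathrm{Id})^{-1}$ be the Yosida approximation. It is single-valued, monotone and $1/\lambda$-Lipschitz [12]. Since $\mathcal A_\lambda(p^\circ+\lambda a^\circ)=a^\circ$, the map $G=\mathcal A_\lambda+\varepsilon\,\mathrm{Id}$ has the properties required in type C.

Let $\tilde p$ solve $G(\tilde p)+S_\Phi\tilde p=\lambda g$. Put $O=\varepsilon\,\mathrm{Id}+S_\Phi$ and $a=\mathcal A_\lambda\tilde p=\lambda g-O\tilde p$. Then $a\in\mathcal A(\tilde p-\lambda a)$, so
$$\lambda g-\lambda Oa\in(\mathcal A+O)(\tilde p-\lambda a).$$
When $\|\Phi\|\le C_0$, strong monotonicity gives
$$\|\tilde p-p\|\le C\lambda\varepsilon^{-1}(\|g\|+\|a\|),\qquad\|a\|\le\lambda\|g\|+C\|p\|+C\|\tilde p-p\| .$$
Hence $\|\tilde p-p\|\le C(\varepsilon^5\|g\|+\varepsilon^3)$, which has mean $O(\varepsilon^3)$.

The regular procedure adds its own Gaussian noise of size $\varepsilon$ to $\tilde p$ and passes the result to the algorithm. The simulated and true runs then differ in total variation by at most $CT\varepsilon^2+o(1)=o(1)$. The same estimate, applied to the appended call, gives $\|h_T-\hat x\|\le1$ with probability $1-o(1)$. □

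### B: Proof of Lemma 4.3

Interpolate $t\mapsto F(tg)$ at the nodes $t_i=1-\gamma i/m$, for $i=0,\dots,m$. The absolute values of the Lagrange coefficients at $a$ sum to at most
$$\sum_{i=0}^m\frac{\max(a,1)^m}{(\gamma/m)^m\,i!\,(m-i)!}=\frac{(2m\max(a,1)/\gamma)^m}{m!}\le\Big(\frac{6\max(a,1)}\gamma\Big)^m .$$
The density of $t_ig$ is at most $t_i^{-k}\le(1-\gamma)^{-n}$ times the density of $g$. So $E\|F(t_ig)\|\le(1-\gamma)^{-n}E\|F(g)\|$ for every $i$, and the lemma follows. □
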